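# Lower Bounds for Combinatorial Cuts in Shortest-Path Routing Optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** IP networks, OSPF/ECMP routing, Branch-and-cut, Cut separation, Dynamic programming

## Abstract

Integer programming models of OSPF/ECMP routing use cuts to exclude routing configurations that no link weights can produce. Linear programming always finds such a cut, and some families of cuts are found much faster by shortest-path computations. We show that the second approach cannot be extended to replace the first. A separation procedure is modeled as a circuit of minimum and sum operations. Undominated conflict inequalities have unit coefficients and at most one uncomplemented variable. On the complete $n$-node network, the smallest procedure that excludes every non-admissible configuration by a cut of this form has size $2^{\Theta(n^2)}$. If these restrictions on the cuts are dropped and branching is allowed, with node relaxations made of the generated cuts, then the size of the procedure times the worst-case size of the tree is at least $2^{n^{2/3-o(1)}}$. With only three destinations the two lower bounds are $2^{\Omega(n)}$ and $2^{n^{1/2-o(1)}}$.

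## 1 Introduction

The operator of an IP network controls its traffic indirectly. The operator sets link weights, and the routers forward packets over all paths that are shortest for these weights. Exact methods of traffic engineering usually optimize over the paths themselves. They therefore need inequalities that remove the configurations for which no weights exist.

Tomaszewski, Pióro, Dzida, Mycek and Zagoźdżon [1] give two sources of such inequalities. The first is a dual linear program, which detects every non-admissible configuration. The second consists of the transit, split and cycle cuts, which are found by a shortest-path algorithm. In their experiments these combinatorial cuts are by far the cheapest, but the general cuts are needed to reduce the branch-and-cut tree further. It is natural to ask whether a richer combinatorial family could make the general cuts unnecessary.

Conflict inequalities are also the basis of the algorithm in [2]. Larger classes of conflicts were described in [3], [4], [5], and examples there show that particular classes are incomplete. Smallest conflicts are hard to approximate [6]. This hardness does not answer the question, because finding *some* conflict is a polynomial problem. To our knowledge, no lower bound covering all families separated by shortest paths has been published.

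This paper gives such bounds, without complexity assumptions. We first define separation by dynamic programming (Section 2). We then show that size $2^{O(n^2)}$ suffices to exclude all non-admissible configurations, and that polynomial size suffices for two destinations (Section 3). The main construction places an expander with $\Omega(n^2)$ vertices inside a network with $n$ nodes (Section 4). It yields the matching bound $2^{\Omega(n^2)}$ for cuts with bounded coefficients and few uncomplemented variables (Section 5). Up to the constant in the exponent, the best such procedure is thus no smaller than a list of all routings. Finally, we prove a weaker exponential bound that needs neither restriction and allows branching on the routing variables (Section 6).

## 2 Problem formulation

The network is the complete directed graph on a set $\mathcal V$ of $n$ nodes, and $\mathcal D\subseteq\mathcal V$ is the set of destinations. Variable $u_{abt}$ says whether link $(a,b)$ is used towards $t\in\mathcal D$. The set of indices $(a,b,t)$ is denoted by $\mathcal P$.

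A binary vector $u$ is *admissible*, written $u\in\mathcal U$, if there are weights $w>0$ and potentials $r\ge0$, with $r_{tt}=0$, such that
$$
\lambda_{abt}:=w_{ab}+r_{bt}-r_{at}\ge 0,\qquad u_{abt}=1\iff\lambda_{abt}=0 . \tag{1}
$$
After scaling, this is the set $\mathcal U$ of [1] with a sufficiently large big $M$. If $r$ can be taken to be the true distances, $u$ is a *routing*. A *candidate* is a binary vector in which every node $a\neq t$ uses at least one link towards each destination $t$.

A *literal* is a statement $u_p=0$ or $u_p=1$, and a *fixing* is a set of literals. A fixing is *contradictory* if no admissible vector satisfies it. A *cut* is an inequality
$$
\sum_{p\in I^1}\alpha_p(1-u_p)+\sum_{p\in I^0}\beta_p u_p\ \ge 1 \tag{2}
$$
that has positive integer coefficients and holds for all routings. The cuts of [1] have unit coefficients.

A *generator* is an acyclic circuit with inputs $0$, $u_p$, $1-u_p$, with two-argument gates $\min$ and $+$, and with one output. This is the usual model of pure dynamic programming [7]. Its size is the number of gates, including the inputs. A *derivation* is obtained by unfolding the circuit into a tree and keeping one argument of each minimum and both arguments of each sum. The leaves of a derivation add up to the left-hand side of an inequality (2). We require all these *generated* inequalities to be cuts. Evaluating the circuit at a point then finds a most violated generated cut.

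For example, take any auxiliary digraph with $N$ arcs of lengths $0$, $u_p$ or $1-u_p$, in which the paths between two given vertices define cuts. The Bellman–Ford recursion is a generator of size $O(N^2)$ for these cuts. In particular, the transit, split and cycle cuts have a generator of polynomial size.

A generator is *$(j,k)$-complete* if every non-admissible candidate violates a generated cut with $|I^0|\le j$ and with all coefficients at most $k$. The other generated cuts are not restricted.

Every generator has a monotone Boolean version $C$ of the same size, whose input is a set $L$ of literals. Replace $\min$ by OR, $+$ by AND, and $0$ by true. Replace $1-u_p$ by the test whether $L$ contains $u_p=1$, and $u_p$ by the test whether $L$ contains $u_p=0$. Then $C(L)$ is true exactly when $L$ makes all terms of some generated cut vanish. In particular, $C(L)$ is false if some routing satisfies $L$. Derivations of monotone circuits are defined in the same way, and a derivation *accepts* if all its leaves are true. Logarithms are binary.

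## 3 Complete generators

We start by showing that $j=k=1$ is the natural case.

**Lemma 3.1.** *Every contradictory fixing makes all terms vanish in some cut that is valid for $\mathcal U$, has unit coefficients and has $|I^0|\le1$. Such a cut can be found in polynomial time, with $I^1$ equal to the set of variables fixed to one.*

**Proof.** Adding two solutions of (1) shows that $\mathcal U$ is closed under the coordinatewise minimum. If no admissible vector equals one on $I^1$, take $I^0=\emptyset$. Otherwise some variable $u_p$ fixed to zero equals one in all such vectors, since their minimum would else satisfy the fixing. Take $I^0=\{p\}$. Each case is tested by a linear program with $w\ge1$, with $\lambda=0$ on $I^1$ and, in the second case, with $\lambda_p\ge1$. □

Thus every inequality (2) valid for $\mathcal U$ is implied, on the unit cube, by one with unit coefficients and $|I^0|\le 1$. The next bound rests on counting admissible vectors. For undirected metrics, a count of the same order is due to Graham, Yao and Yao [8].

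**Proposition 3.2.** *There is a $(1,1)$-complete generator of size $2^{O(n^2)}$.*

**Proof.** Let $D\le 2n^2$ be the number of variables $w,r$. Consider the cone generated by the unit vectors and the coefficient vectors of the forms $\lambda_p$. It is full-dimensional. It is also pointed, because all these forms are positive at $w=3$, $r_{at}=1$ for $a\ne t$.

Triangulate the cone using its generators. The generators of a maximal cell span, with the origin, a lattice simplex of volume at least $1/D!$. These simplices have disjoint interiors and lie in the $\ell_1$-ball of radius 3, whose volume is $6^D/D!$. Hence there are at most $6^D$ maximal cells and at most $12^D$ cells in all. A face of the cone is determined by any cell of the same dimension inside it. A solution of (1) exposes a face, and this face determines $u$. So $|\mathcal U|\le12^D$.

List all unit-coefficient cuts valid for $\mathcal U$ in which $|I^0|\le1$ and $I^1$ is the support of an admissible vector plus one index. The minimum over this list is a generator of the required size.

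Let $u\notin\mathcal U$ be binary. Since $0\in\mathcal U$, there is a maximal admissible $u'\le u$. Choose $p$ with $u'_p<u_p$. Fix to one the support of $u'$ and the index $p$, and fix to zero the zeros of $u$. By maximality this fixing is contradictory, and Lemma 3.1 gives a listed cut violated by $u$. □

For two destinations, the valid cycles of Broström and Holmberg [3] suffice. We include the argument for comparison.

**Remark 3.3.** *If $\mathcal D=\{1,2\}$, there is a $(1,1)$-complete generator of size $O(n^3)$.*

**Proof.** Take a cycle that traverses the links of $C_1$ forwards and those of $C_2$ backwards. By (1),
$$\sum_{C_1}(\lambda_{ab1}-\lambda_{ab2})+\sum_{C_2}(\lambda_{ab2}-\lambda_{ab1})=0.$$
So if each $C_i$ is used towards $i$, every link of the cycle is used towards both destinations. These implications, and the cycle cuts of [1], are generated by the Floyd–Warshall recursion.

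Let a candidate satisfy all these cuts, and let $E_i$ be the acyclic set of links it uses towards $i$. Form the digraph consisting of $E_1$ and the reverse of $E_2$. A used link lies inside a strong component exactly when it is in $E_1\cap E_2$. Choose $g$ constant on the components and strictly decreasing along the arcs between them. Choose $r_{\cdot2}$ strictly decreasing along $E_2$, and put $r_{\cdot1}=r_{\cdot2}+Ng$ with $N$ large. Put $w_{ab}=\max_i(r_{ai}-r_{bi})$ on $E_1\cup E_2$, and give large weights to the other links. Shift the potentials so that $r_{ii}=0$. They are then nonnegative, because every node reaches $i$ in $E_i$. Hence (1) holds. □

## 4 Routing conflicts

Our conflicts come from a flow that has a source but no sink. Call a bipartite multigraph $H$ with $h$ vertices an *expander* if it is bridgeless, its degrees are between 2 and 5, and at least $\gamma|B|$ edges leave every set $B$ of at most $h/2$ vertices. Here $0<\gamma\le1$ is an absolute constant and $h$ is large. In an edge $e=vv'$ the left end is written first. Fix an edge $e_0=v_0v_0'$, and let $H'=H-e_0$, which is connected.

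A *labeled vertex* is a pair $(v,\ell)$ with $\ell\in\{1,\dots,q\}$. A *state* of $v$ is a real vector, indexed by the edges at $v$, whose sum is zero. A *table* $f$ gives a state $f_{v\ell}$ to each labeled vertex. A *comparison* is a triple $\pi=(e,\ell,\ell')$ with $e=vv'$, and its *defect* is $f_{v\ell}(e)-f_{v'\ell'}(e)$. Comparisons with $e\ne e_0$ are called *switches*.

A set $X$ of switches is *feasible* if some table has defect zero on $X$ and positive defect on every comparison of $e_0$. Subsets of feasible sets are feasible. For a labeling $\sigma:V(H)\to\{1,\dots,q\}$ put
$$X_\sigma=\{(e,\sigma(v),\sigma(v')):\ e=vv'\neq e_0\}.$$
The defects of the comparisons selected by $\sigma$, including the one on $e_0$, add up to zero. Hence $X_\sigma$ is infeasible.

We represent this system by the triangles of a tripartite graph $\Gamma$ with parts $L_1,L_2,L_3$. For real edge values $\omega$, let $\omega(T)$ be the sum over a triangle $T$. We say that $\Gamma$ *encodes* $(H,q)$ if its triangles are divided into *tied* triangles, *loose* triangles, and two triangles $\pi^+,\pi^-$ for each comparison $\pi$, so that the following holds.

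- **(E1)** If $\omega$ vanishes on the tied triangles, the numbers $\omega(\pi^+)-\omega(\pi^-)$ are the defects of a table.
- **(E2)** If the numbers $x_\pi^+-x_\pi^-$ are the defects of a table, some $\omega$ satisfies $\omega(\pi^\pm)=x_\pi^\pm$, vanishes on the tied triangles and is positive on the loose ones.

Place the nodes of $\Gamma$ in $\mathcal V$, with $L_3\subseteq\mathcal D$. A triangle $(a,b,t)\in L_1\times L_2\times L_3$ is then the index of a routing variable. Define a candidate $u(X)$ by setting exactly the following variables to one:

- all direct links $u_{att}$;
- the tied triangles;
- $\pi^-$ for each comparison $\pi$ of $e_0$;
- both $\pi^+$ and $\pi^-$ for each $\pi\in X$.

**Lemma 4.1.** *If $X$ is feasible, $u(X)$ is a routing. Otherwise $u(X)$ is not admissible.*

**Proof.** Let $X$ be feasible. Apply (E2) with $x^\pm=0$ on $X$, with $x^+>x^-=0$ on $e_0$, and with $x^\pm>0$ on the other switches. Scale $\omega$ so that $|\omega|<1/10$. Direct the edges of $\Gamma$ from the lower to the higher part. Give them weight $4-\omega$ if they go from $L_1$ to $L_3$, and weight $2+\omega$ otherwise. Give weight 3 to all remaining links.

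A path with several links is then strictly longer than the direct link, unless the two form a triangle $T$ of $\Gamma$. In that case it is longer by $\omega(T)\ge0$. So these weights produce exactly $u(X)$.

Conversely, let $u(X)$ satisfy (1). All direct links are used, so $r_{at}=w_{at}$. Put $\omega=-w$ on the edges from $L_1$ to $L_3$ and $\omega=w$ on the other edges of $\Gamma$. Then $\omega(T)=\lambda_T$ for every triangle, and (E1) shows that $X$ is feasible. □

The first encoding has three destinations. It is in the spirit of the universality of three-way tables with one side of length three [9].

**Lemma 4.2.** *For every large $m$ there is an expander with $h=5m$ that, for every $q$, is encoded by a graph with $hq+3$ nodes and $|L_3|=3$.*

**Proof.** There are cubic bipartite multigraphs on $2m$ vertices whose second adjacency eigenvalue is at most $2\sqrt2$ [10]. They have constant edge expansion and, being regular and bipartite, no bridges. Color the edges of one properly by $\mathbb Z_3$, and subdivide each edge once. This gives $H$, with the old vertices on the left and the new ones on the right.

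Let $L_1$ and $L_2$ be the left and right labeled vertices, and let $L_3=\{t_0,t_1,t_2\}$. For an edge $e$ of $H$ of color $c$, put $(t_e^+,t_e^-)=(t_c,t_{c+1})$ if its left end is in the first class of the cubic graph. Otherwise put $(t_e^+,t_e^-)=(t_{c+1},t_c)$. Join all labeled ends of $e$ to $t_e^+$ and $t_e^-$, and join the two labeled vertices of each comparison. The only triangles are the triangles $\pi^\pm$ formed by a comparison and $t_e^\pm$.

Define $f_{v\ell}(e)=\omega(v\ell,t_e^+)-\omega(v\ell,t_e^-)$ on the left, and use the opposite sign on the right. These vectors have sum zero, every table arises in this way, and the defect of $\pi$ is $\omega(\pi^+)-\omega(\pi^-)$. The edge of $\pi$ itself lies only in $\pi^+$ and $\pi^-$, so its value shifts both sums freely. This proves (E1) and (E2). □

With all nodes as destinations, far fewer nodes are needed. We build a large graph, identify most of its nodes, and use a quadratic function to make the unwanted triangles loose.

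**Lemma 4.3.** *For every large $m$ there is an expander with $h=2m^2$ that, for every $q$, is encoded by a graph with $O(qm)$ nodes.*

**Proof.** Both sides of $H$ are copies of $\mathbb Z_m^2$. The left vertex $(x,y)$ is joined to the right vertices
$$(x,y),\quad(x+y,y),\quad(x+y+1,y),\quad(x,y-x),\quad(x,y-x-1).$$
These five maps color the edges by $\mathbb Z_5$. Gabber and Galil [11] proved that, with the last two maps inverted, the images of a set $A\subseteq\mathbb Z_m^2$ cover at least $(1+\frac{2-\sqrt3}{4}(1-|A|/m^2))|A|$ points. So contracting the identity matching of $H$ gives a graph of constant edge expansion. As the degrees are bounded, $H$ has constant edge expansion too. It is regular and bipartite, hence bridgeless.

*The large graph.* Give each vertex of $H$ label nodes $0,1,\dots,q$ and five pivot nodes numbered by $\mathbb Z_5$. Join each of its label nodes to each of its pivots by a *home edge*. For an edge $e=vv'$ of color $c$, form a *strip* of six groups:

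| Group | Nodes | Part |
|---|---|---|
| $V_1$ | the label nodes of $v$ | $L_1$ |
| $V_2$ | pivots $c,c+1$ of $v$, called $+,-$ | $L_2$ |
| $V_3$ | new label nodes $0,\dots,q$ | $L_3$ |
| $V_4$ | new pivots $+,-$ | $L_1$ |
| $V_5$ | the label nodes of $v'$ | $L_2$ |
| $V_6$ | pivots $c,c+1$ of $v'$, called $+,-$ | $L_3$ |

Consecutive groups are completely joined. The pairs $V_1V_3$, $V_2V_4$ and $V_4V_6$ are joined by matching equal labels or signs. Between $V_3$ and $V_5$, join $0$ to $0$ and join all pairs of nonzero labels. The two triangles on the edge of a nonzero pair $\ell,\ell'$ are $\pi^\pm$ for $\pi=(e,\ell,\ell')$, according to the sign of the pivot. All other triangles of the strip are tied.

Let $D_i(\ell)=\omega(\ell,+)-\omega(\ell,-)$, measured between $V_i$ and $V_{i+1}$. If the tied triangles have sum zero, then $D_1+D_2$, $D_2+D_3$ and $D_4+D_5$ do not depend on $\ell$, and $D_3(0)+D_4(0)=0$. Hence
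$$\omega(\pi^+)-\omega(\pi^-)=D_3(\ell)+D_4(\ell')=\big[D_1(\ell)-D_1(0)\big]-\big[D_5(\ell')-D_5(0)\big].$$
Take the two brackets as $f_{v\ell}(e)$ and $f_{v'\ell'}(e)$. Each telescopes to zero over the five colors, which proves (E1).

For (E2), realize the given table on the home edges, with value zero at label $0$. Put zero on the matchings and on the edge $00$. Copy the values of $V_1V_2$ to $V_3V_4$, and their negatives to $V_2V_3$. Copy the negatives of the values of $V_5V_6$ to $V_4V_5$. Finally, choose the value of each edge $\ell\ell'$ so that $\omega(\pi^+)=x^+_\pi$.

*Identification of nodes.* Represent residues by $0,\dots,m-1$. An edge from $(x,y)$ to $(x',y')$ satisfies, over the integers,
$$x'=x+\alpha y+\mu,\qquad y'=y-\beta x+\nu,$$
where $\alpha,\beta\in\{0,1\}$ are given by the color and $\alpha\beta=0$. Its *type* consists of its color, $\mu$ and $\nu$. There are at most nine types. Give the six groups the *positions*
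$$(\xi_1,\dots,\xi_6)=(x,\ y,\ -x-(1+\alpha)y,\ x',\ y',\ -x'-y').$$
A node shared by several strips gets the same position in each. Substitution gives
$$\xi_{i-1}+\kappa_i\xi_i+\xi_{i+1}=\eta_i,\qquad i=2,\dots,5, \tag{3}$$
with $\kappa=(1+\alpha,1,1+\beta,1)$ and $\eta=(0,\mu,(1+\beta)\mu+\nu,0)$. These constants depend only on the type. So the type and any two out of three consecutive positions determine the strip.

Obtain $\Gamma$ by identifying nodes that have the same group number, the same position, and the same label or pivot number (sign, in group 4). In groups 3 and 4 require the same type as well. All positions lie in $[-3m,m]$, so $O(qm)$ nodes remain.

No edges are identified. Indeed, the positions of a home edge determine its vertex. Any other edge has an end in group 3 or 4, so it determines its type and then its strip.

A triangle of $\Gamma$ lies in three consecutive groups $i-1,i,i+1$, and its non-home edges have a common type. If its positions satisfy (3), these edges determine the same strip, and the triangle comes from that strip. Declare all other triangles loose.

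*The loose triangles.* It remains to find $\omega^0$ that vanishes on the strip triangles and is positive on the loose ones. Adding a large multiple of $\omega^0$ then completes (E2).

Let $\varphi_i(\xi)=\kappa_i\xi^2-2\eta_i\xi$. On an edge between groups $i$ and $i+1$ put $\omega^0=g_i$, where
$$g_i=2\xi_i\xi_{i+1}\quad(i=1,3,5),\qquad g_i=2\xi_i\xi_{i+1}+\varphi_i(\xi_i)+\varphi_{i+1}(\xi_{i+1})\quad(i=2,4).$$
The values $g_1,g_5$ of the home edges do not involve the type. Now consider
$$Q_i=(\xi_{i-1}+\kappa_i\xi_i+\xi_{i+1}-\eta_i)^2/\kappa_i .$$
Its terms containing $\xi_i$ are $2\xi_{i-1}\xi_i+2\xi_i\xi_{i+1}+\varphi_i(\xi_i)$. Therefore the polynomial $Q_i-g_{i-1}-g_i$ depends only on $\xi_{i-1}$, $\xi_{i+1}$ and the type. Use it as $\omega^0$ on the edges between groups $i-1$ and $i+1$. Every triangle then has sum $Q_i$, which is zero if (3) holds and positive otherwise. □

The next two sections use the following terms. A *flow* is a map $\phi:E(H')\to\{-1,0,1\}$. Let $\phi[v]$ be its restriction to the edges at $v$, completed on $e_0$ by $1$ if $v=v_0$ and by $0$ if $v=v_0'$. The flow *balances* $v$ if $\phi[v]$ has sum zero, and the states obtained in this way are *basic*. Each vertex has between 1 and $3^5$ basic states. A table of basic states has defect 1 on every comparison of $e_0$. Putting $-1,1,-1,\dots$ along a simple path from $v_0$ gives a *path flow*, which balances every vertex except the last one.

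## 5 Cuts with bounded coefficients

We show that a small circuit cannot keep the sets $X_\sigma$ apart: parts of their derivations combine to accept a feasible set. Cutting computations into pieces is a device from the theory of read-$k$ branching programs [12]. The relation between read-$k$ circuits and dynamic programming is discussed in [13].

**Lemma 5.1.** *Let $k\ge1$ be an integer, $R=40k+1$ and $q\ge150R^2/\gamma$. Suppose a monotone circuit of size $s$, whose inputs are the switches and constants, rejects every feasible set. Suppose it accepts each $X_\sigma$ by a derivation with at most $5kh$ switch leaves. Then $\log(s+1)\ge\gamma h/(25R^2)$.*

**Proof.** Take such a derivation for each $\sigma$. While more than $h/4$ switch leaves remain, cut off a subtree containing more than $h/8$ and at most $h/4$ of them. Such a subtree is found by repeatedly descending to the child with more switch leaves. Together with the remainder this gives at most $R$ pieces, and the switches of each piece touch at most $h/2$ vertices of $H$.

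Record the top gates of the pieces in the order of removal, ending with the output. A piece shows that its top gate is true whenever its switches are on and the earlier recorded gates are true. Some set $\Omega$, containing at least a fraction $(s+1)^{-R}$ of the labelings, has a common record. For any $\sigma_1,\sigma_2,\ldots\in\Omega$, take the $i$-th piece from $\sigma_i$, and let $X$ be the set of switches in these pieces. By induction along the record, the circuit accepts $X$.

Suppose the claimed bound fails, and put $\theta=\lceil\gamma h/(25R)\rceil$. Then $\Omega$ has density greater than $2^{-\theta}$. Choose the $\sigma_i$ one after another. The fraction of labelings that repeat an earlier label at $\theta$ or more vertices is at most
$$\binom h\theta\Big(\frac Rq\Big)^\theta\le\Big(\frac{3hR}{\theta q}\Big)^\theta\le2^{-\theta}.$$
So each $\sigma_i$ can be chosen in $\Omega$ with fewer than $\theta$ repetitions. The set $K$ of vertices where two chosen labelings agree then has size at most $\gamma h/25$.

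The graph $H'-K$ has a component $W$ with more than $h/2$ vertices. Otherwise some union of components would have between $h/4$ and $h/2$ vertices. This would give $\gamma h/4\le5|K|+1$, which is false for large $h$.

Take a path in $H'$ from $v_0$ that meets $W$ only in its last vertex. For each $i$, extend it inside $W$ to a simple path ending at a vertex not touched by piece $i$. Let $\phi_i$ be the path flow. For every $v$ touched by piece $i$, give $(v,\sigma_i(v))$ the basic state $\phi_i[v]$.

These assignments are consistent. If $\sigma_i(v)=\sigma_{i'}(v)$ for $i\ne i'$, then $v\notin W$, and all the flows agree at $v$. Give arbitrary basic states to the other labeled vertices. Every switch of $X$ now has defect zero. So $X$ is feasible, a contradiction. □

For disjoint sets $X,J$ of switches, let $L(X,J)$ be the following fixing. The variables of the switches in $X$ equal one, and those of the switches in $J$ equal zero. The variables that belong to no switch have their values from $u(\emptyset)$. If $X$ is feasible, the routing $u(X)$ satisfies $L(X,J)$.

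**Proposition 5.2.** *For every fixed $k$ there is $c_k>0$ such that, for large $n$, every $(j,k)$-complete generator of size $s$ satisfies*
$$\log s+j\ge c_kn^2\quad\text{if }\mathcal D=\mathcal V,\qquad\qquad\log s+j\ge c_kn\quad\text{if }|\mathcal D|\ge3 .$$
*In particular, for $\mathcal D=\mathcal V$ the smallest $(1,1)$-complete generator has size $2^{\Theta(n^2)}$.*

**Proof.** Fix $q$ as in Lemma 5.1. Lemma 4.3 gives an encoding on at most $n$ nodes with $h=\Theta(n^2)$. Lemma 4.2 gives one with three destinations and $h=\Theta(n)$. Consider the monotone circuit
$$X\ \longmapsto\ \bigvee_{|J|\le j}C\big(L(X\setminus J,J)\big). \tag{4}$$
It rejects every feasible $X$, since $X\setminus J$ is then feasible too.

By Lemma 4.1, the candidate $u(X_\sigma)$ violates a generated cut with $|I^0|\le j$ and coefficients at most $k$. Let $J$ consist of the switches that have a variable in $I^0$. It is disjoint from $X_\sigma$. The derivation of this cut therefore shows that (4) accepts $X_\sigma$, with at most $2k|X_\sigma|\le5kh$ switch leaves.

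There are $N\le3hq^2=O(h)$ switches, and (4) has size at most $(s+1)\sum_{i\le j}\binom Ni$. By Lemma 5.1 this size is $2^{\Omega(h)}$. If $j\le\varepsilon h$ for a sufficiently small $\varepsilon=\varepsilon(k)$, it follows that $\log s=\Omega(h)$. So in all cases $\log s+j=\Omega(h)$. The last assertion follows with Proposition 3.2. □

## 6 Arbitrary cuts and branching

A branch-and-cut process can combine many cuts, and it can branch. Say that a generator *closes* a fixing if no $u\in[0,1]^{\mathcal P}$ satisfies both the fixing and all generated cuts. A *branch-and-cut tree* for a fixing branches on routing variables until the generator closes every leaf. No restriction is placed on the coefficients in (2) or on $I^0$. By Lemma 3.1, a single cut found by linear programming would close any contradictory fixing at the root.

We need a bound for unrestricted monotone circuits. Their exponential weakness on real linear systems was shown in [14]. The proof below adapts known methods to our system: Razborov's approximation method [15] as presented in [16], and the sunflower lifting arguments of [17], [18].

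Call a partial flow *safe* if, for every set $B$ of at most $h/2$ vertices, it extends to a flow that balances all of $B$. Restrictions of safe partial flows are safe. The empty partial flow is safe, by a path flow ending outside $B$.

**Lemma 6.1.** *A safe partial flow on a set $F$ of edges, with $|F|+2\le\gamma h/12$, extends to a safe one on any further edge $e$.*

**Proof.** Suppose that each value $x\in\{-1,0,1\}$ on $e$ is unsafe. Direct the edges from left to right, so that balancing a vertex prescribes its net outflow. By Hoffman's circulation theorem, a set can be balanced integrally unless some subset needs a net flow larger, in absolute value, than the number of its unassigned boundary edges.

So each $x$ has such a subset $B_x$, with $|B_x|\le h/2$. The net flow needed is at most $|F|+2$, and at least $\gamma|B_x|-|F|-2$ boundary edges are unassigned. Hence $|B_x|<h/6$. By safety, the original partial flow extends to a flow that balances all three sets $B_x$. Its value on $e$ gives a contradiction. □

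We use the following estimate [19, Theorem 3]. There is a constant $B_0$ with this property. Let $i\ge2$, $0<\delta,\epsilon\le1/2$ and $\rho\ge B_0\delta^{-1}\log(i/\epsilon)$. Consider a family of at least $\rho^i$ sets of size $i$, in which each nonempty set $T$ lies in at most $\rho^{i-|T|}$ members. Then a random set, containing each element independently with probability $\delta$, contains a member with probability at least $1-\epsilon$. The case $i=1$ is immediate.

**Lemma 6.2.** *Let $q=\lceil C_0h\log h\rceil$ for a sufficiently large constant $C_0$. A monotone circuit that accepts every $X_\sigma$ and rejects every feasible set has size $2^{\Omega(h)}$.*

**Proof.** Put $d=\lfloor\gamma h/130\rfloor$, $\rho=q/4$, $\delta=3^{-5}$ and $\epsilon=4^{-d}(hq+1)^{-2d}$. The quoted estimate then applies for all $i\le2d$.

We test the circuit on two random inputs. The first is $X_\sigma$ for a uniform labeling $\sigma$. The second is the set of switches with defect zero in a table $f$ of independent uniform basic states. This set is always feasible.

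A *term* is a set of labeled vertices with distinct underlying vertices. It *holds for $\sigma$* if $\sigma$ assigns these labels. It *holds for $f$* if its states come from a safe partial flow on the edges at its vertices. In both cases, subsets of a term that holds also hold. A family of terms holds if one of its members does.

We assign to each gate a family of terms of size at most $d$, with fewer than $\rho^i$ terms of each size $i\ge1$. A switch gets the term formed by its two labeled ends. The constant true gets the empty term, and false gets the empty family. At an OR gate, start with the union of the two families. At an AND gate, start with all pairwise unions that are terms. These steps lose no labeling and accept no additional table.

While some size $i\ge1$ has at least $\rho^i$ terms, choose a maximal set $K$ with $|K|<i$ that lies in at least $\rho^{i-|K|}$ of them. Replace all terms containing $K$ by $K$. By maximality, the sets $T\setminus K$, for the terms $T\supseteq K$ of size $i$, satisfy the hypothesis of the quoted estimate.

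We claim that this replacement newly accepts $f$ with probability at most $\epsilon$. Condition on states for which $K$ holds. A term meets at most $10d$ edges. So by Lemma 6.1 we can prescribe, for each $T$, basic states on $T\setminus K$ that make $T$ hold.

Now replace the random states of the labeled vertices outside $K$, one at a time, by coins. With probability $\delta$ a coin meets all prescriptions at its vertex, and otherwise it meets none. Consider the event that the prescription of some $T$ is fully met. Given all other vertices, this event is either decided, or it occurs exactly when the present vertex meets one of a nonempty set of prescriptions. A random state does so with probability at least $\delta$. Hence the coins do not increase the probability of the event. With coins only, that probability is at least $1-\epsilon$, which proves the claim.

No set $K$ is used twice at a gate, since its proper supersets never reappear. So all replacements at the gate newly accept $f$ with probability at most $(hq+1)^{2d}\epsilon=4^{-d}$. Finally, delete the terms of size greater than $d$. This loses $\sigma$ with probability at most $\sum_{i>d}(\rho/q)^i\le4^{-d}$.

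Let $s$ be the size of the circuit. If the output family contains the empty term, it holds for every $f$, and so $s4^{-d}\ge1$. Otherwise it holds for at most a fraction $\sum_{i\ge1}4^{-i}=1/3$ of the labelings, and so $s4^{-d}\ge2/3$. □

**Proposition 6.3.** *Let $n$ be large and $\mathcal D=\mathcal V$. For every generator of size $s$ there is a contradictory fixing such that the number $\tau$ of leaves of any branch-and-cut tree for it satisfies*
$$\log(s\tau)\ge n^{2/3}/\log^2n .$$
*For $|\mathcal D|\ge3$ the same holds with $n^{1/2}$ in place of $n^{2/3}$. The same two lower bounds hold for $\log s+j$ if the generator is $(j,\infty)$-complete.*

**Proof.** Take $q$ as in Lemma 6.2. Lemma 4.3 allows $h=\Theta((n/\log n)^{2/3})$, and Lemma 4.2 allows $h=\Theta((n/\log n)^{1/2})$. It suffices to prove lower bounds of $\Omega(h/\log n)$. The last assertion follows by applying Lemma 6.2 to the circuit (4), whose size is $s\,n^{O(j+1)}$.

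For the trees, we first express the closing of a leaf by a monotone circuit, as in [20]. Starting from a fixing $L$, add the negation of every literal $z$ for which $C(L\cup\{z\})$ is true. Repeat this $2|\mathcal P|$ times, after which $L$ is stable. Accept if $L$ then contains two opposite literals. This is a monotone circuit $\widehat C$ of size $O(n^6s)$. It rejects every fixing satisfied by a routing, because that routing satisfies all the added literals.

If $\widehat C$ rejects, give the value $1/2$ to the variables not fixed by the final $L$. No generated cut has all its terms vanishing, since all literals would then have been added. If a cut has exactly one nonvanishing term, the negation of that term's literal was added, and the term is at least 1. Otherwise the cut has two terms of value at least $1/2$. So all generated cuts hold. Thus $\widehat C$ accepts every closed fixing.

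The fixing $L(X_\sigma,\emptyset)$ is contradictory. Indeed, the converse part of the proof of Lemma 4.1 uses only the variables that it fixes. Suppose each of these fixings has a tree with at most $\tau$ leaves. We descend the tree of $\sigma$, always giving the two variables of a switch the same value. We maintain a vertex set $K$, initially $\{v_0,v_0'\}$, and a set $J^1$ of switches, initially empty.

- If the value of the branching variable is already determined, follow it.
- Otherwise, if the edge of its switch meets $K$, take the value zero.
- Otherwise, take a child with at most half of the leaves and add both ends of the edge to $K$. If the value taken is one, add the switch to $J^1$.

The last case occurs at most $\log\tau$ times. At the leaf, let $J^0$ consist of all switches outside $X_\sigma\cup J^1$ whose edges meet $K$. The fixing at the leaf is contained in $L(X_\sigma\cup J^1,J^0)$. Hence $X_\sigma$ is accepted by the monotone circuit
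$$X\ \longmapsto\ \widehat C\big(L((X\setminus J^0)\cup J^1,\ J^0)\big). \tag{5}$$

This circuit rejects every feasible $X$. The edges of the switches in $J^1$ share no vertex with each other or with $e_0$. Each of these switches has a labeled end $(v,\ell)$ with $v\in K$ and $\ell\ne\sigma(v)$, and no other switch of $(X\setminus J^0)\cup J^1$ uses that end. Since $v$ has degree at least two, the state of $(v,\ell)$ can be changed to make the defect zero. So $(X\setminus J^0)\cup J^1$ is feasible.

The pair $(J^0,J^1)$ is determined by $K$, by $J^1$, and by the labels of $K$ and its neighbors. So only $n^{O(1+\log\tau)}$ pairs occur as $\sigma$ varies. The OR of the corresponding circuits (5) satisfies the hypothesis of Lemma 6.2. Therefore $s\,n^{O(1+\log\tau)}\ge2^{\Omega(h)}$, as required. □

## 7 Final remarks

The combinatorial cuts of [1] involve at most two destinations. For two destinations they extend to a complete family that is separated by shortest paths in polynomial time. From three destinations on, no polynomial-size generator is complete with cuts of the undominated form, although linear programming finds such cuts in polynomial time. When all nodes are destinations, the necessary size is $2^{\Theta(n^2)}$.

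Some condition on the cuts is needed in Proposition 5.2. Admissibility is decidable in polynomial time, so non-admissibility has a polynomial-size AND/OR circuit over the literals. Read as a generator, this circuit is complete when both $j$ and $k$ are unrestricted. Proposition 6.3 shows that such a generator pays for its small size with exponentially large trees.

Two limitations remain. First, for unbounded coefficients the exponent is not determined here: for $(1,\infty)$-complete generators our bounds are $n^{2/3-o(1)}$ and $O(n^2)$. Second, Proposition 6.3 concerns relaxations made of generated cuts in the routing variables. It does not cover relaxations that retain the weights and the big-$M$ constraints, which contain the linear programming test themselves.

## References

[1] A. Tomaszewski, M. Pióro, M. Dzida, M. Mycek, M. Zagoźdżon. Valid inequalities for a shortest-path routing optimization problem. INOC 2007.

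[2] A. Bley. An integer programming algorithm for routing optimization in IP networks. ZIB-Report 08-30, 2008.

[3] P. Broström, K. Holmberg. Valid cycles: a source of infeasibility in open shortest path first routing. *Networks* 52, 2008.

[4] M. Call. *Shortest Path Routing Modelling, Infeasibility and Polyhedra*. PhD thesis, Linköping University, 2012.

[5] G. Bodwin. On the structure of unique shortest paths in graphs. SODA 2019.

[6] A. Bley. Logarithmic inapproximability results for the minimum shortest path routing conflict problem. Preprint, TU Berlin, 2009.

[7] S. Jukna. Lower bounds for tropical circuits and dynamic programs. arXiv:1406.3065.

[8] R. L. Graham, A. C. Yao, F. F. Yao. Information bounds are weak in the shortest distance problem. *J. ACM* 27, 1980.

[9] J. A. De Loera, S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* 17, 2006.

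[10] A. Marcus, D. Spielman, N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. FOCS 2015.

[11] O. Gabber, Z. Galil. Explicit constructions of linear-sized superconcentrators. *J. Comput. Syst. Sci.* 22, 1981.

[12] A. Borodin, A. Razborov, R. Smolensky. On lower bounds for read-$k$-times branching programs. *Comput. Complexity* 3, 1993.

[13] S. Jukna. Notes on Boolean read-$k$ and multilinear circuits. arXiv:2207.08701.

[14] M. Göös, P. Kamath, R. Robere, D. Sokolov. Adventures in monotone complexity and TFNP. ITCS 2019.

[15] A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Dokl. Akad. Nauk SSSR* 281, 1985.

[16] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova, D. Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105.

[17] S. Lovett, R. Meka, I. Mertz, T. Pitassi, J. Zhang. Lifting with sunflowers. ITCS 2022.

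[18] S. de Rezende, M. Vinyals. Lifting with colourful sunflowers. CCC 2025.

[19] T. Bell, S. Chueluecha, L. Warnke. Note on sunflowers. *Discrete Math.* 344, 2021. arXiv:2009.09327.

[20] C. Bessiere, G. Katsirelos, N. Narodytska, T. Walsh. Circuit complexity and decompositions of global constraints. IJCAI 2009.
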